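\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wh}{\widehat}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\KL}{\mathsf{KL}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}

\title{Streaming Kernel PCA With Nearly Optimal Spectral Ratio and Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In streaming kernel PCA, $n$ points arrive in an arbitrary order and are mapped to an $m$-dimensional feature space. After one pass we must approximate the top eigenvector of their covariance matrix. Let $R=\lambda_1/\lambda_2$ be the spectral ratio. Known algorithms with space nearly linear in $m$ require $R\gtrsim\log m\cdot\min\{\log n,\log m\}$ and guarantee squared sine error $O((\log m)/R)$. The known lower bound on the error is $\Omega(1/R^2)$.

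We determine both the required ratio and the optimal error up to a factor $O((\log\log m)^3)$. We give an algorithm with nearly linear space that needs only $R\gtrsim L$ and has error $O(L/R^2)$, where $L=\log m\cdot(\log\log m)^3$. We also prove that every algorithm with $m^{2-\Omega(1)}$ bits needs $R=\Omega(\log m)$ to get any constant correlation with the top eigenvector, and has error $\Omega((\log m)/R^2)$ above that threshold. The bounds are new for linear PCA as well.
\end{abstract}

\section{Introduction}

Principal component analysis (PCA) looks for the direction in which a data set varies most. Kernel PCA first sends the points $x_1,\dots,x_n\in\R^d$ through a feature map $\phi:\R^d\to\R^m$, so that this direction can describe nonlinear structure. The target is the top unit eigenvector $v^*$ of
\begin{align*}
\Sigma:=\sum_{i=1}^n\phi(x_i)\phi(x_i)^\top .
\end{align*}
Linear PCA is the case in which $\phi$ is the identity. The error of a unit vector $u$ is $1-\langle u,v^*\rangle^2$.

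Storing $\Sigma$ takes $m^2$ words, whereas the answer takes only $m$. For a stream in worst-case order, what can be done between these extremes depends on the spectral ratio $R:=\lambda_1(\Sigma)/\lambda_2(\Sigma)$. The main theorem of Deng, Song, Wang and Zhang \cite{dswz23} states that Oja's update, with a suitable learning rate, has error at most $(\log m)/R$ in $O(m)$ words once $R\ge C\log n\log m$.\footnote{Their theorem is written with $d$ in place of $m$. Their algorithm stores a vector in $\R^m$ and their conclusion gives the space as $O(m)$, so we read the bounds in terms of $m$.} This leaves the following question.
\begin{center}
{\it Which spectral ratio does small space really require, and which error does it allow?}
\end{center}
We answer both parts up to a factor $O((\log\log m)^3)$.

\subsection{Related Work}

\paragraph{Streaming Algorithms.}
Frequent Directions \cite{l13} handles any order, but its guarantee depends on the sum of the tail eigenvalues, so it may need about $m^2/R$ words here. Streaming kernel PCA with random features is studied in \cite{gpp16,umma18}. Dagan, Kur and Shamir \cite{dks19} use random subspaces to prove quadratic space lower bounds for linear prediction.

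\paragraph{Principal Component Analysis.}
Oja's algorithm \cite{o82} and the block power method \cite{mcj13,hp14} have mostly been analyzed for independent samples. The closest work to ours is by Price and Xun \cite{px24}, who treat linear PCA in arbitrary order; the argument of \cite{dswz23} is a kernel version of that analysis. They obtain error $O((\log m)/R+m^{-9})$ for $R\gtrsim\log n\log m$. They also show that error $1/(CR^2)$ requires $m^2/(CR^3)$ bits. Their lower bound does not rule out error $0.1$ in nearly linear space at a large constant ratio.

Kacham and Woodruff \cite{kw24} lower the requirement to $R\gtrsim\log^2m$ by sampling rows. To our knowledge this is the best previous bound for arbitrary order. For \emph{random} order they show that $R\gtrsim\log m$ suffices, and that a constant suffices if few rows are heavy. They also give an instance with $R=\Theta(\log m/\log\log m)$ that defeats Oja's algorithm at every fixed learning rate. That instance is not a lower bound for other algorithms.

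Recently Buzaglo, Garber, Hazan and Shamir \cite{bghs26} obtained nearly optimal regret for online PCA with linear memory. Regret measures the total reward of a changing sequence of vectors, which is a different goal from returning one vector close to $v^*$.

\subsection{Our Result}

Our first result weakens the condition on $R$ and makes the error decay quadratically in $R$.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:main_informal}
There is $L=O(\log m\cdot(\log\log m)^3)$ and a one-pass algorithm with $\widetilde O(m)$ space such that, on every stream with $R\ge40L$, its output $u$ satisfies
\begin{align*}
1-\langle u,v^*\rangle^2\le 20L/R^2
\end{align*}
with probability at least $1-m^{-2}$.
\end{theorem}

Our second result shows that little more is possible, even with far more space.

\begin{theorem}[Informal version of Theorem~\ref{thm:lower}]\label{thm:lower_informal}
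A one-pass algorithm that achieves constant correlation with $v^*$ on all streams of ratio at least $R$ needs $m^2\cdot2^{-O(R)}$ bits. With $m^{2-\Omega(1)}$ bits it therefore needs $R=\Omega(\log m)$, and for such $R$ its worst-case error is $\Omega((\log m)/R^2)$.
\end{theorem}

So, for every space bound from $\widetilde O(m)$ to $m^{1.99}$, the threshold ratio is $(\log m)^{1+o(1)}$ and the optimal error above it is $(\log m)^{1+o(1)}/R^2$. Theorem~\ref{thm:main_informal} spends a polylogarithmic factor more space than \cite{dswz23}. If one insists on $O(m)$ words and keeps their condition on $R$, the error can still be improved (Theorem~\ref{thm:oja}). Table~\ref{tab:compare} lists the bounds.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline
Reference & Ratio $R$ & Error & Space\\
\hline
\cite{dswz23,px24} & $\log n\log m$ & $(\log m)/R$ & $O(m)$ words\\
\cite{kw24} & $\log^2m$ & through \cite{px24} & $\widetilde O(m)$\\
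Theorem~\ref{thm:oja} & $\log n\log m$ & $(\log n\log m)/R^2$ & $O(m)$ words\\
Theorem~\ref{thm:main} & $\log m\,(\log\log m)^3$ & $\log m\,(\log\log m)^3/R^2$ & $\widetilde O(m)$\\
\hline
Lower bound \cite{px24} & --- & $1/R^2$ & $m^2/(CR^3)$ bits\\
Lower bound, Theorem~\ref{thm:lower} & $\log m$ & $(\log m)/R^2$ & $m^{2-\Omega(1)}$ bits\\
\hline
\end{tabular}
\caption{Arbitrary-order streams, with constants omitted. The two rows with $O(m)$ words assume that a suitable learning rate is given.}
\label{tab:compare}
\end{table}

\paragraph{Roadmap.}
Section~\ref{sec:overview} explains the ideas, and Section~\ref{sec:preli} collects notation and tools. Section~\ref{sec:def} defines our update rule and states its properties. Section~\ref{sec:result} gives the algorithm and the formal theorems. Section~\ref{sec:conclusion} concludes. The appendix contains the remaining proofs.

\section{Technique Overview}\label{sec:overview}

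Scale the data so that $\lambda_2=1$. Call $\sum_{i\in B}\langle\phi(x_i),v^*\rangle^2$ the \emph{weight} of a part $B$ of the stream. The whole stream has weight $R$.

\subsection{Stopping Early Gives Quadratic Error}
Suppose we hold a rough estimate $u$ of $v^*$ after a prefix of weight $L$. We freeze $u$ and multiply it by the covariance matrix of the remaining points. Since $v^*$ is an eigenvector of $\Sigma$, the suffix pushes $v^*$ sideways exactly as much as the prefix does, which is at most $\sqrt L$. It stretches $v^*$ by about $R$. The error is therefore $O(L/R^2)$, and it remains to find a rough estimate early.

\subsection{A Clock for the Block Power Method}
If we could cut the stream into blocks of large constant weight, then $O(\log m)$ steps of the block power method would find such an estimate. But weight is defined by the unknown $v^*$. We build a \emph{clock}: a quantity that can be tracked in small space, that grows exponentially with the weight, and that cannot grow much unless weight arrives. We cut the stream whenever the clock has grown enough.

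The clock comes from repeatedly applying pieces of the lower triangle of the kernel matrix. Taking the whole triangle can increase the operator norm by a factor $\log n$, and this is the $\log n$ in the analysis of Oja's algorithm. We instead cover the triangle by rectangles, give the rectangles independent random signs, and measure the resulting covariance in Frobenius norm. Each column of that covariance meets a triangle with only $O(\log m)$ blocks, so the loss becomes a power of $\log\log m$.

We take three ideas from \cite{px24}: growth in norm certifies correctness, a very long row is itself a good estimate, and an unknown scale can be guessed in parallel.

\subsection{Hiding a Vector in a Chain of Subspaces}
The hard stream lists orthonormal bases of subspaces $H_1,\dots,H_T$ that all contain a hidden vector $z$. Consecutive subspaces overlap heavily. Still, all directions other than $z$ are forgotten at a geometric rate, so the ratio is $\Omega(T)$. We show that each new subspace at most doubles the information that an $s$-bit memory has about $z$, up to an additive $O(\sqrt s)$. Finding $z$ takes nearly $m$ bits, which forces $T\gtrsim\log(m^2/s)$. For the error bound we append one long row close to $z$, adapting a device of \cite{w14,px24}.

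\section{Preliminary}\label{sec:preli}
Section~\ref{sec:prob} contains two probabilistic tools, and Section~\ref{sec:alg} contains three matrix inequalities.

\paragraph{Notations.}
We assume $m\ge4$ and $n\ge2$, and $\log$ has base $2$. We write $\phi_i:=\phi(x_i)$ and call it row $i$. As in \cite{dswz23}, the algorithm can evaluate $\phi$, and the stream is fixed before the algorithm tosses its coins. We omit the usual factor $1/n$ from $\Sigma$, which changes neither $R$ nor $v^*$. We assume $\lambda_1>\lambda_2>0$. Let $P$ be the orthogonal projection onto the complement of $v^*$.

We use $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\tr[A^\top B]$. The sine of the angle between the lines through $u$ and $u'$ is $\sin(u,u')$; it satisfies the triangle inequality. A word holds one real number.

\subsection{Basic Probability Tools}\label{sec:prob}

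\begin{lemma}[Hutchinson's estimator, \cite{ra15}]\label{lem:hutch}
Let $Z$ be a fixed matrix. Let $\Omega$ have $k$ columns and independent uniform entries in $\{\pm k^{-1/2}\}$. For $\epsilon\in(0,1/2]$, we have $\|Z\Omega\|_F^2\in(1\pm\epsilon)\|Z\|_F^2$ with probability at least $1-2e^{-c\epsilon^2k}$, where $c>0$ is an absolute constant.
\end{lemma}

\begin{lemma}[Random start]\label{lem:start}
Let $Z$ be a fixed matrix and let $g$ be uniform in $\{1,\dots,D\}^m$. Then $\|Zg\|\ge\|Z\|\|g\|/(2mD)$ with probability at least $1-1/D$.
\end{lemma}
\begin{proof}
A top right unit singular vector $e$ of $Z$ has a coordinate with $|e_j|\ge m^{-1/2}$. Once the other coordinates of $g$ are fixed, at most one value of $g_j$ gives $|\langle g,e\rangle|<1/(2\sqrt m)$. Now use $\|Zg\|\ge\|Z\||\langle g,e\rangle|$ and $\|g\|\le D\sqrt m$.
\end{proof}

\subsection{Basic Algebra Tools}\label{sec:alg}

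\begin{fact}[Triangular truncation]\label{fac:tri}
Partition the index set of a square matrix $G$ into $D$ ordered blocks. The strictly lower block-triangular part of $G$ has operator norm at most $\lceil\log D\rceil\|G\|$.
\end{fact}
\begin{proof}
Halve the list of blocks recursively. Each of the $\lceil\log D\rceil$ levels contributes submatrices of $G$ with disjoint row sets and disjoint column sets. So each level has norm at most $\|G\|$.
\end{proof}

\begin{fact}\label{fac:psd}
If $0\preceq S\preceq S'$, then $\|S\|_F\le\|S'\|_F$. If $S\succeq0$ and $\Pi,\Pi'$ are symmetric, then $(\Pi+\Pi')S(\Pi+\Pi')\preceq2\Pi S\Pi+2\Pi'S\Pi'$.
\end{fact}
\begin{proof}
Use $\langle S'-S,S'+S\rangle\ge0$ and $(\Pi-\Pi')S(\Pi-\Pi')\succeq0$.
\end{proof}

\section{Basic Definitions, Update Rule and Properties of the Clock}\label{sec:def}
Section~\ref{sec:weight} introduces weights. Section~\ref{sec:update} defines the clock and its update rule. Section~\ref{sec:properties} states the three properties of the clock that the algorithm needs.

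\subsection{Definition of Weight}\label{sec:weight}

\begin{definition}
For $B\subseteq[n]$, let $A_B:=\sum_{i\in B}\phi_i\phi_i^\top$. The \emph{weight} of $B$ is $\mu(B):=(v^*)^\top A_Bv^*$.
\end{definition}

\begin{claim}\label{cla:basic}
Let $\lambda\ge\lambda_2$ and $B\subseteq[n]$.
\begin{itemize}
\item Property 1. For all reals $c_i$, $\|P\sum_ic_i\phi_i\|^2\le\lambda_2\sum_ic_i^2$. Also $\|PA_Bv^*\|^2\le\lambda_2\mu(B)$, $\|PA_BP\|\le\lambda_2$ and $\|A_B\|\le\mu(B)+\lambda_2$.
\item Property 2. If $u=\phi_i$ and $\|u\|^2\ge100\lambda$, or if $u=A_Bw$ and $\|u\|>100\lambda\|w\|$, then $\sin(u,v^*)\le0.1$.
\item Property 3. If each of $B_1,\dots,B_q$ has weight at least $K\ge9\lambda$, then $w:=A_{B_q}\cdots A_{B_1}v^*$ satisfies $\langle w,v^*\rangle\ge(2K/3)^q$ and $\|Pw\|\le\langle w,v^*\rangle$.
\item Property 4. If $\sin(u,v^*)\le0.3$ and $\mu([\tau])\le\lambda_1/10$, then
\begin{align*}
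\sin^2(A_{[n]\setminus[\tau]}u,v^*)\le4\lambda_2(\mu([\tau])+\lambda_2)/\lambda_1^2 .
\end{align*}
\end{itemize}
\end{claim}
\begin{proof}
{\bf Proof of Property 1.} Let $X_B$ be the matrix with rows $\phi_i^\top$, $i\in B$. Then $\|X_BP\|^2\le\|P\Sigma P\|=\lambda_2$ for every $B$, which gives the first three bounds. The last follows from $X_BX_B^\top=(X_Bv^*)(X_Bv^*)^\top+X_BPX_B^\top$.

{\bf Proof of Property 2.} By Property 1, $\|Pu\|^2\le\lambda$ in the first case, and $\|Pu\|^2\le\lambda w^\top A_Bw\le\lambda\|w\|\|u\|$ in the second. Both are at most $\|u\|^2/100$.

{\bf Proof of Property 3.} Suppose $\|Pw\|\le\alpha:=\langle w,v^*\rangle$ and $\mu:=\mu(B)\ge9\lambda$. Property 1 gives
\begin{align*}
\langle A_Bw,v^*\rangle\ge(\mu-\sqrt{\mu\lambda})\alpha\ge\tfrac23\mu\alpha,
\qquad
\|PA_Bw\|\le(\sqrt{\mu\lambda}+\lambda)\alpha\le\tfrac49\mu\alpha .
\end{align*}
The claim follows by induction on $q$.

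{\bf Proof of Property 4.} Let $\|u\|=1$, $A:=A_{[n]\setminus[\tau]}$ and $\mu:=\mu([\tau])$. Since $P\Sigma v^*=0$, we have $\|PAv^*\|=\|PA_{[\tau]}v^*\|\le\sqrt{\mu\lambda_2}\le\lambda_1/3$. Hence $\|PAu\|\le\sqrt{\mu\lambda_2}+\lambda_2$, while
\begin{align*}
|\langle Au,v^*\rangle|\ge0.9(\lambda_1-\mu)-0.3\cdot\lambda_1/3\ge\lambda_1/\sqrt2 .
\end{align*}
Dividing and squaring gives the bound.
\end{proof}

\subsection{Update Rule}\label{sec:update}
A run of our algorithm works with a guess $\lambda$ for $\lambda_2$ and divides all rows by $\sqrt\lambda$. When we discuss one run, we may therefore take $\lambda=1$.

\begin{definition}[Parameters]\label{def:param}
Let
\begin{gather*}
N:=N_0+\lceil\log m\rceil,\qquad \kappa:=\lceil\log(N+1)\rceil,\qquad \Lambda:=(6000\kappa)^2,\\
K:=18000\kappa,\qquad T:=40\kappa N,\qquad L:=4\kappa T(K+101)+102 .
\end{gather*}
Thus $L=O(N\kappa^3)$. The absolute constant $N_0\ge1$ is large enough that $L\le N^2$ and $m+N^2\le2^N$.
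\end{definition}

\begin{definition}[Packets]
Row $i$ is \emph{large} if $\|\phi_i\|^2\ge100$. The rows before the first large row are grouped into consecutive \emph{packets}, numbered $1,2,\dots$. A packet is closed as soon as the squared norms of its rows sum to at least $1$. That sum, and so the weight of the packet, is then below $101$. We identify a set of packet numbers with the set of rows in those packets.
\end{definition}

A dyadic interval of level $a$ is a set $\{j2^a+1,\dots,(j+1)2^a\}\subseteq[2^N]$.

\begin{definition}[Links]\label{def:links}
Let $\Delta\in\{1,2,4,\dots\}$ be at most $N$, let $a\in[0,N)$ be a multiple of $\Delta$, and let $I$ be a dyadic interval of level $a$. Let $\wh I\supseteq I$ be the dyadic interval of level $\min\{a+4\Delta,N\}$. Let $I^-$ and $I^+$ be the parts of $\wh I$ before and after $I$. The pairs $(I,I^+)$ and $(I^-,I)$ are \emph{links}. Let $\mathcal F$ be the list of the links for all triples $(\Delta,a,I)$, with repetitions kept.
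\end{definition}

Fix a number $p^*\le2^N$ of closed packets; it is used only in the analysis. Let $X$ be the matrix of their rows, and let $G:=XX^\top$ be the kernel matrix. Sets of packets are understood to be intersected with $[p^*]$. Let $\Pi_B$ be the coordinate projection onto the rows in $B$, and write $S[B]:=\Pi_BS\Pi_B$.

\begin{definition}[Clock]
Let
\begin{align*}
\Phi_G(S):=\sum_{(I,J)\in\mathcal F}(\Pi_JG\Pi_I)\,S\,(\Pi_JG\Pi_I)^\top,
\qquad \sigma_0:=G,\qquad\sigma_{t+1}:=\Phi_G(\sigma_t).
\end{align*}
For $0\le p\le p^*$, the \emph{clock} is $F(p):=\max\{2^N,\ \max_{0\le t\le T}\Lambda^{-t}\|\Pi_{[p]}\sigma_t\Pi_{[p]}\|_F\}$.
\end{definition}

The map $\Phi_G$ is linear and preserves the order $\preceq$. We cannot store $\sigma_t$, so we sketch it, composing independent sketches in the manner of \cite{akk20}.

\begin{definition}[Update rule]\label{def:update}
Let $k$ be the least power of $4$ above $C_0T^2N$, for a large constant $C_0$. Let $\Omega_0\in\R^{m\times k}$ and $\Omega_{t,I,J}\in\R^{k\times k}$, one for each $t<T$ and each entry of $\mathcal F$, have independent uniform entries in $\{\pm k^{-1/2}\}$. Define
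\begin{align*}
Y_0:=X\Omega_0,\qquad Y_{t+1}:=\sum_{(I,J)\in\mathcal F}\Pi_JG\Pi_IY_t\,\Omega_{t,I,J}.
\end{align*}
With an independent copy $(Y_t')$ of $(Y_t)$, let $\wh F(p):=\max\{2^N,\ \max_{0\le t\le T}\Lambda^{-t}\|Y_t^\top\Pi_{[p]}Y'_t\|_F\}$.
\end{definition}

In every link $(I,J)$, the set $I$ precedes $J$. So $F(p)$ and $\wh F(p)$ depend only on the first $p$ packets, and not on $p^*$.

\subsection{Properties of the Clock}\label{sec:properties}
The next three lemmas are proved in Appendix~\ref{app:clock}.

\begin{lemma}[The clock can be tracked]\label{lem:track}
One can compute $\wh F(p)$ at the moment packet $p$ closes, for all $p\le2^N$, in $O(m\log^6m)$ words. With probability at least $1-4^{-N}$, we have $F(p)/2\le\wh F(p)\le2F(p)$ for all $p\le p^*$.
\end{lemma}

The other two lemmas assume that
\begin{align}\label{eq:standing}
\lambda_2\le1\qquad\text{and}\qquad\text{the first $p^*$ packets have weight at most $L-1$.}
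\end{align}
By Property 1 of Claim~\ref{cla:basic}, this gives $\|G\|\le L\le N^2$ and $p^*\le\tr[G]<L+m\le2^N$.

\begin{lemma}[Growth implies weight]\label{lem:slow}
Assume \eqref{eq:standing}. If $0\le p<p'\le p^*$ and the packets $p+1,\dots,p'$ have total weight below $300$, then $F(p')\le N^4F(p)$.
\end{lemma}

\begin{lemma}[Weight implies growth]\label{lem:fast}
Assume \eqref{eq:standing}. If the first $p^*$ packets have weight at least $L-102$, then $F(p^*)\ge4^T$.
\end{lemma}

\section{Our Kernel PCA Result}\label{sec:result}

\subsection{The Guarantee of One Run}

\begin{algorithm}[ht]
\caption{One run. Rows are divided by $\sqrt\lambda$ on arrival. Firing exits the loop.}\label{alg:run}
\begin{algorithmic}[1]
\Procedure{Run}{$\lambda$}
\State Draw $g$ uniformly from $\{1,\dots,4^N\}^m$; set $w\gets g$, $w'\gets0$, $f\gets2^N$
\For{$i=1\to n$}
  \State {\bf if} $\|\phi_i\|^2\ge100$ {\bf then fire} with $(u,\tau)=(\phi_i,i-1)$
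  \State $w'\gets w'+\langle\phi_i,w\rangle\phi_i$; update the sketches of Definition~\ref{def:update}
  \If{row $i$ closes packet $p$ and $\wh F(p)>4N^4f$} \Comment{a \emph{tick}}
    \State {\bf if} $\|w'\|>100\|w\|$ {\bf then fire} with $(u,\tau)=(w',i)$
    \State $w\gets w'$, $w'\gets0$, $f\gets\wh F(p)$
  \EndIf
  \State {\bf if} row $i$ closes packet $2^N$ {\bf then} stop without output
\EndFor
\State If the run fired, accumulate $y=\sum_{i>\tau}\langle\phi_i,u\rangle\phi_i$ and \Return $(u,\tau,y)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:run}
Let $\lambda\ge\lambda_2$. Whenever \textsc{Run}$(\lambda)$ fires, $\sin(u,v^*)\le0.1$. If also $\lambda_1\ge L\lambda$, then with probability at least $1-m^{-2}$ it fires with $\mu([\tau])\le L\lambda$.
\end{lemma}
\begin{proof}
The first statement is Property 2 of Claim~\ref{cla:basic}. For the second, take $\lambda=1$ and consider all closed packets that the stream defines.

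{\bf Case 1.} Their total weight is below $L-102$. Then there are fewer than $2^N$ of them. The open packet has weight below $1$, and $\lambda_1\ge L$, so there is a large row. The run fires at the first large row or earlier, and $\mu([\tau])<L$.

{\bf Case 2.} Otherwise, let $p^*$ be the first packet at which the total weight reaches $L-102$. Then \eqref{eq:standing} holds, and it suffices to show that the run fires by the end of packet $p^*$. Ticks are determined by $\wh F$ alone, so we may define them up to $p^*$ whether or not the run has fired. They are independent of $g$. Fix sketches for which the estimate in Lemma~\ref{lem:track} holds.

Let $p'\le p^*$ be a tick, and let $p$ be the previous tick, or $0$ if there is none. Then
\begin{align*}
F(p')\ge\wh F(p')/2>2N^4\wh F(p)\ge N^4F(p).
\end{align*}
By Lemma~\ref{lem:slow}, the block of packets $p+1,\dots,p'$ has weight at least $300$. Also,
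\begin{align*}
\wh F(p')\le4N^4\wh F(p'-1)\le(4N^4)^2\wh F(p),
\end{align*}
where the first step uses Lemma~\ref{lem:track} and Lemma~\ref{lem:slow} for the single packet $p'$, and the second holds because no tick lies strictly between $p$ and $p'$.

Let $q:=4N$. If there were fewer than $q$ ticks up to $p^*$, we would get
\begin{align*}
\wh F(p^*)\le(4N^4)^{2q}\cdot2^N\le2^{49\kappa N}<4^T/2,
\end{align*}
contrary to Lemma~\ref{lem:fast}. So the first $q$ ticks define blocks $B_1,\dots,B_q$ of weight at least $300$ each. By Property 3 of Claim~\ref{cla:basic}, $Z:=A_{B_q}\cdots A_{B_1}$ has $\|Z\|\ge200^q$. By Lemma~\ref{lem:start}, with probability at least $1-4^{-N}$,
\begin{align*}
\|Zg\|\ge\frac{200^q}{2m\cdot4^N}\|g\|>100^q\|g\| .
\end{align*}
Then one of these $q$ ticks has $\|w'\|>100\|w\|$, and the run fires. The total failure probability is at most $2\cdot4^{-N}\le m^{-2}$.
\end{proof}

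\subsection{Main Result}

\begin{theorem}[Formal version of Theorem~\ref{thm:main_informal}]\label{thm:main}
Let $L=O(\log m\cdot(\log\log m)^3)$ be as in Definition~\ref{def:param}. There is a one-pass algorithm that is given numbers with $0<\lambda_-\le\lambda_2\le\lambda_+$, uses $O(m\log^6m\cdot\log(2\lambda_+/\lambda_-))$ words, and has the following guarantee. If $R\ge40L$, then with probability at least $1-m^{-2}$ it outputs a unit vector $u$ with
\begin{align*}
1-\langle u,v^*\rangle^2\le20L/R^2 .
\end{align*}
If the entries of all $\phi_i$ are integers of absolute value at most $2^b$, then $\lambda_-$ and $\lambda_+$ are not needed, and the algorithm stores $m\cdot\poly(b,\log(nm))$ bits.
\end{theorem}
\begin{proof}
Execute \textsc{Run}$(\lambda)$ in parallel for every power of $4$ in $[\lambda_-,4\lambda_+]$. A run that fires returns $(u_\lambda,\tau_\lambda,y_\lambda)$. Let $\bar u$ be the vector $u_\lambda$ of the largest $\lambda$ that fired. Among the fired runs with $\sin(u_\lambda,\bar u)\le0.2$, choose one with the least $\tau_\lambda$, and output $y_\lambda/\|y_\lambda\|$.

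One guess $\lambda^*$ lies in $[\lambda_2,4\lambda_2)$. By Lemma~\ref{lem:run}, with probability at least $1-m^{-2}$ it fires with $\mu([\tau_{\lambda^*}])\le4L\lambda_2\le\lambda_1/10$. In that event $\sin(u_{\lambda^*},v^*)\le0.1$ and $\sin(\bar u,v^*)\le0.1$, so $\lambda^*$ takes part in the final choice. Hence the chosen run has $\sin(u_\lambda,v^*)\le0.3$ and $\tau_\lambda\le\tau_{\lambda^*}$. Property 4 of Claim~\ref{cla:basic} bounds the error by $4(4L+1)/R^2\le20L/R^2$.

For integer entries, $\lambda_1\le nm4^b$, and $\sum_{i<j}\lambda_i\lambda_j$ is a positive integer. So $m^2\lambda_1\lambda_2\ge1$, and we can take $\lambda_+=nm4^b$ and $\lambda_-=1/(m^2\lambda_+)$. Since $\lambda$ and $k$ are powers of $4$, all stored vectors and matrices have dyadic rational entries. They arise from $O(T)$ rounds of sums of products, and each round adds $O(b+\log(nm))$ bits. All tests can be made on squared quantities. So the computation is exact, with the stated number of bits, up to the final normalization.
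\end{proof}

Property 4 also improves the error of Oja's algorithm at no cost in space. The proof is in Appendix~\ref{app:oja}.

\begin{theorem}\label{thm:oja}
Let $C$ be a large constant. Given $\eta$ with $\eta\lambda_1\ge C\log m$ and $\eta\lambda_2\le1/(100\lceil\log n\rceil)$, a one-pass algorithm with $O(m)$ words has error $O(\log m/(\eta\lambda_1R))$ with probability at least $1-m^{-2}$. This error is $O(1/R)$ for every such $\eta$, and it is $O(\log n\log m/R^2)$ when $\eta\lambda_2=\Theta(1/\log n)$.
\end{theorem}

\subsection{Lower Bound}

An \emph{$s$-bit algorithm} keeps at most $s$ bits between consecutive rows. Its updates may be arbitrary measurable functions, and its random bits are free. The next theorem is proved in Appendix~\ref{app:lower}.

\begin{theorem}[Formal version of Theorem~\ref{thm:lower_informal}]\label{thm:lower}
There are absolute constants $c,C>0$ for which the following holds. Let $\phi$ be the identity on $\R^m$, let $1\le s\le m^2/C$, and put $h:=\log(m^2/s)$. Consider any randomized one-pass $s$-bit algorithm that outputs a unit vector $u$.
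\begin{itemize}
\item Part 1. On some stream of at most $m$ rows with ratio at least $h/10^4$, we have $\langle u,v^*\rangle^2\le(s/m^2)^{1/4}$ with probability at least $0.9$.
\item Part 2. For every $R\ge h/10^4$, on some stream of at most $m$ rows with ratio in $[R,6000R]$, we have $1-\langle u,v^*\rangle^2\ge ch/R^2$ with probability at least $0.9$.
\end{itemize}
Up to constant factors, the same holds for streams of integers with $O(\log m)$ bits in Part 1 and $O(\log(mR))$ bits in Part 2.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}
For one-pass kernel PCA in nearly linear space, the threshold spectral ratio is $\log m$ and the optimal error is $(\log m)/R^2$, in both cases up to a factor $O((\log\log m)^3)$. We do not know whether that factor can be removed, or whether the same ratio suffices with exactly $O(m)$ words. Our constants are large and have not been optimized. The lower bound concerns general feature maps, and particular kernels may be easier.

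\appendix
\section*{Appendix}
\paragraph{Roadmap.}
Appendix~\ref{app:clock} proves the three properties of the clock. Appendix~\ref{app:lower} proves the lower bound. Appendix~\ref{app:oja} proves Theorem~\ref{thm:oja}.

\section{Analysis of the Clock}\label{app:clock}
Section~\ref{app:track} analyzes the sketch. Section~\ref{app:frob} bounds $\Phi_G$ in Frobenius norm. Sections~\ref{app:slow} and~\ref{app:fast} prove the upper and lower bounds on growth.

\subsection{Tracking the Clock}\label{app:track}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
{\bf Space.} Put $Z_t(B):=X^\top\Pi_BY_t\in\R^{m\times k}$, which is a sum over the rows in $B$. If row $i$ lies in packet $p$, then row $i$ of $Y_{t+1}$ equals
\begin{align*}
\phi_i^\top\sum_{(I,J)\in\mathcal F:\ p\in J}Z_t(I)\,\Omega_{t,I,J}.
\end{align*}
Fix $(t,\Delta,a)$, and let $I$ be the interval of level $a$ that contains $p$. The links of this $(\Delta,a)$ that occur in the sum are $(I^-,I)$, and $(B,B^+)$ for the intervals $B\subseteq I^-$ of level $a$. So it is enough to store
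\begin{align*}
Z_t(I^-),\qquad\Omega_{t,I^-,I},\qquad\sum_{B\subseteq I^-}Z_t(B)\,\Omega_{t,B,B^+},
\end{align*}
and the part of $Z_t(I)$ seen so far. When $I$ ends, we add its contribution to the two sums and draw fresh random matrices. When $\wh I$ ends, we reset the sums. We also store $\Omega_0$, the same data for the second copy, and the running $k\times k$ sums $Y_t^\top\Pi_{[p]}Y_t'$. There are $O(N)$ pairs $(\Delta,a)$, so the total is $O(TN(mk+k^2))=O(m\log^6m)$ words.

{\bf Accuracy.} Fix $t\le T$ and a matrix $Q\succeq0$, and put $\epsilon:=1/(2T+2)$. Let $Q_t:=Q$ and $Q_j:=\Phi_G^*(Q_{j+1})\succeq0$ for $j<t$, where $\Phi_G^*$ is the adjoint map. Condition on $Y_j$, and apply Lemma~\ref{lem:hutch} to the matrices $Q_{j+1}^{1/2}\Pi_JG\Pi_IY_j$ placed side by side. This gives
\begin{align*}
\langle Q_{j+1},Y_{j+1}Y_{j+1}^\top\rangle\in(1\pm\epsilon)\langle Q_{j+1},\Phi_G(Y_jY_j^\top)\rangle=(1\pm\epsilon)\langle Q_j,Y_jY_j^\top\rangle .
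\end{align*}
In the same way $\langle Q_0,Y_0Y_0^\top\rangle\in(1\pm\epsilon)\langle Q_0,G\rangle$, and $\langle Q_0,G\rangle=\langle Q,\sigma_t\rangle$. So $\langle Q,Y_tY_t^\top\rangle$ is within a factor $2$ of $\langle Q,\sigma_t\rangle$, except with probability $2(T+1)e^{-c\epsilon^2k}$.

Let $\Pi:=\Pi_{[p]}$. Apply this first to $Y_t$ with $Q=\Pi Y_t'Y_t'^\top\Pi$, conditionally on $Y_t'$, and then to $Y_t'$ with $Q=\Pi\sigma_t\Pi$. It follows that $\|Y_t^\top\Pi Y_t'\|_F^2$ is within a factor $4$ of $\|\Pi\sigma_t\Pi\|_F^2$. A union bound over $t\le T$ and $p\le2^N$ finishes the proof when $C_0$ is large.
\end{proof}

\subsection{A Frobenius Norm Bound}\label{app:frob}
The next lemma is the main estimate. Its Step 2 is the classical argument that triangular truncation is bounded in the Schatten $4$-norm; see \cite{gk70}.

\begin{lemma}\label{lem:tree}
Let $\mathcal P_0,\dots,\mathcal P_D$, with $D\le N$, be partitions of the row indices into intervals, each refining the next. For $I\in\mathcal P_{\ell-1}$, let $\wh I\in\mathcal P_\ell$ be the cell containing $I$, and let $I^+$ be the part of $\wh I$ after $I$. Then for every symmetric $G$ and every $S\succeq0$,
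\begin{align*}
\Big\|\sum_{\ell=1}^D\sum_{I\in\mathcal P_{\ell-1}}\Pi_{I^+}G\,S[I]\,G\Pi_{I^+}\Big\|_F\le10\kappa\|G\|^2\|S\|_F .
\end{align*}
\end{lemma}
\begin{proof}
Let $U_\ell$ be the inner sum. Assume $\|G\|=\|S\|_F=1$. Since $\sum_\ell U_\ell\succeq0$, it suffices to prove $\sum_\ell\langle Q,U_\ell\rangle\le10\kappa$ for every $Q\succeq0$ with $\|Q\|_F=1$.

For $M\in\{G,S,Q\}$, put $M_\ell:=\sum_{I\in\mathcal P_\ell}M[I]$ and $dM_\ell:=M_\ell-M_{\ell-1}$. The maps $M\mapsto M_\ell$ are nested orthogonal projections for the Frobenius inner product. Therefore $\sum_\ell\|dM_\ell\|_F^2\le\|M\|_F^2$, and
\begin{align}\label{eq:orth}
\langle dM_\ell,M'\rangle=0\quad\text{whenever $M'$ is block diagonal for $\mathcal P_{\ell-1}$.}
\end{align}
Moreover $\|G_\ell\|\le1$, $\|dG_\ell\|\le2$, and $dG_\ell\Pi_I=\Pi_{\wh I\setminus I}G\Pi_I$ for $I\in\mathcal P_{\ell-1}$.

{\bf Step 1.} We claim that
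\begin{align}\label{eq:para}
\sum_\ell\|dG_\ell S_{\ell-1}\|_F^2\le\kappa^2\qquad\text{and}\qquad\sum_\ell\|dG_\ell Q_{\ell-1}\|_F^2\le\kappa^2 .
\end{align}
Fix an index $j$. Let $x$ be column $j$ of $S$, and let $I_\ell\in\mathcal P_\ell$ contain $j$. Column $j$ of $dG_\ell S_{\ell-1}$ is $\Pi_{I_\ell\setminus I_{\ell-1}}G\Pi_{I_{\ell-1}}x$. For different $\ell$ these vectors have disjoint supports. Their sum is the image of $x$ under the strictly lower block-triangular part of $G[I_D]$ for the blocks $I_0,I_1\setminus I_0,\dots,I_D\setminus I_{D-1}$. By Fact~\ref{fac:tri}, their squared norms sum to at most $\kappa^2\|x\|^2$. Summing over $j$ proves the bound for $S$. The proof for $Q$ is the same.

{\bf Step 2.} Fix $\ell$. For $I\in\mathcal P_{\ell-1}$, let $Z_I:=dG_\ell\,S[I]^{1/2}$ and $W_I:=\Pi_{I^+}Z_I$. Then
\begin{align*}
U_\ell=\sum_IW_IW_I^\top,\qquad V_\ell:=\sum_IZ_IZ_I^\top=dG_\ell\,S_{\ell-1}\,dG_\ell .
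\end{align*}
Any two of the sets $I^+$ are nested or disjoint. So $W_I^\top W_{I'}$ equals $0$, $W_I^\top Z_{I'}$ or $Z_I^\top W_{I'}$, and
\begin{align*}
\|U_\ell\|_F^2=\sum_{I,I'}\|W_I^\top W_{I'}\|_F^2\le2\sum_{I,I'}\|W_I^\top Z_{I'}\|_F^2=2\langle U_\ell,V_\ell\rangle .
\end{align*}
Hence $\|U_\ell\|_F\le2\|V_\ell\|_F\le4\|dG_\ell S_{\ell-1}\|_F$.

The matrix $U_\ell$ is block diagonal for $\mathcal P_\ell$. Also $U_\ell[J]\preceq V_\ell[J]$ for $J\in\mathcal P_{\ell-1}$, since each $I^+$ contains $J$ or is disjoint from it. With $b_\ell:=\langle Q_{\ell-1},V_\ell\rangle$, we get
\begin{align}\label{eq:step2}
\sum_\ell\langle Q,U_\ell\rangle=\sum_\ell\langle dQ_\ell,U_\ell\rangle+\sum_\ell\langle Q_{\ell-1},U_\ell\rangle\le4\kappa+\sum_\ell b_\ell,
\end{align}
where the last step uses the Cauchy--Schwarz inequality and Eq.~\eqref{eq:para}.

{\bf Step 3.} Let $f_\ell:=\tr[Q_\ell G_\ell S_\ell G_\ell]\in[0,1]$. Expanding $Q_\ell$ and $S_\ell$ gives
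\begin{align*}
f_\ell=\tr[Q_{\ell-1}G_\ell S_{\ell-1}G_\ell]+\langle dQ_\ell,G_\ell S_{\ell-1}G_\ell\rangle+\langle dS_\ell,G_\ell Q_{\ell-1}G_\ell\rangle+\langle dQ_\ell,G_\ell\,dS_\ell\,G_\ell\rangle .
\end{align*}
By Eq.~\eqref{eq:orth}, the first term equals $f_{\ell-1}+b_\ell$, and the second equals
\begin{align*}
\langle dQ_\ell,\ dG_\ell\,S_{\ell-1}G_\ell+G_{\ell-1}S_{\ell-1}\,dG_\ell\rangle .
\end{align*}
So the second term has absolute value at most $2\|dQ_\ell\|_F\|dG_\ell S_{\ell-1}\|_F$. Likewise the third is bounded by $2\|dS_\ell\|_F\|dG_\ell Q_{\ell-1}\|_F$. The fourth is bounded by $\|dQ_\ell\|_F\|dS_\ell\|_F$. Summing over $\ell$ and using Eq.~\eqref{eq:para},
\begin{align*}
\sum_\ell b_\ell\le f_D-f_0+2\kappa+2\kappa+1\le4\kappa+2 .
\end{align*}
With Eq.~\eqref{eq:step2}, the total is at most $8\kappa+2\le10\kappa$.
\end{proof}

\begin{lemma}\label{lem:phi}
For every symmetric $G$ and every $S\succeq0$, we have $\|\Phi_G(S)\|_F\le80\kappa^2\|G\|^2\|S\|_F$.
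\end{lemma}
\begin{proof}
There are $\kappa$ values of $\Delta$, and for each of them at most four values of $a\bmod4\Delta$. Fix both. The dyadic partitions at these levels $a$, followed by level $N$, are nested. So Lemma~\ref{lem:tree} bounds the contribution of the links $(I,I^+)$. For the links $(I^-,I)$ and any $Q\succeq0$,
\begin{align*}
\Big\langle Q,\sum_I\Pi_IG\,S[I^-]\,G\Pi_I\Big\rangle=\Big\langle S,\sum_I\Pi_{I^-}G\,Q[I]\,G\Pi_{I^-}\Big\rangle\le10\kappa\|G\|^2\|S\|_F\|Q\|_F,
\end{align*}
by Lemma~\ref{lem:tree} with the order of the rows reversed. Adding at most $8\kappa$ contributions gives the claim.
\end{proof}

\subsection{Growth Implies Weight}\label{app:slow}

\begin{proof}[Proof of Lemma~\ref{lem:slow}]
Let $H:=[p]$ and $B:=\{p+1,\dots,p'\}$. By Property 1 of Claim~\ref{cla:basic}, $\|G[B]\|=\|A_B\|\le301$. We have
\begin{align*}
\sigma_{t+1}[B]=\Phi_G(\sigma_t[H\cup B])[B]\preceq2\,\Phi_G(\sigma_t[H])[B]+2\,\Phi_{G[B]}(\sigma_t[B]),
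\end{align*}
where the first step holds because $I\subseteq H\cup B$ whenever $(I,J)$ is a link and $J$ meets $B$, and the second uses Fact~\ref{fac:psd}.

Put $e_t:=\Lambda^{-t}\|\sigma_t[B]\|_F$. By Lemma~\ref{lem:phi}, $\|G\|\le N^2$ and the choice of $\Lambda$, for $t<T$,
\begin{align*}
e_{t+1}\le\frac{160\kappa^2}{\Lambda}\big(N^4F(p)+301^2e_t\big)\le\frac18N^4F(p)+\frac12e_t .
\end{align*}
Also $e_0\le\tr[G]\le2^N\le F(p)$. By induction, $e_t\le N^4F(p)/4$ for all $t\le T$. One more use of Fact~\ref{fac:psd} gives $F(p')\le2F(p)+N^4F(p)/2\le N^4F(p)$.
\end{proof}

\subsection{Weight Implies Growth}\label{app:fast}
For nonempty intervals $C,C'\subseteq[2^N]$, write $C\to C'$ if some link $(I,J)$ has $C\subseteq I$ and $C'\subseteq J$.

\begin{lemma}\label{lem:cover}
Among any $2\kappa+2$ disjoint nonempty intervals of $[2^N]$, there are two with $C\to C'$.
\end{lemma}
\begin{proof}
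The \emph{hull} of an interval is the smallest dyadic interval that contains it. An interval with more than one point contains both middle points of its hull. Hence disjoint intervals have distinct hulls.

{\bf Case 1.} Two of the hulls are disjoint. Then they lie in the two halves of some dyadic interval. Let $I$ be the left half and take $\Delta=1$. The set $I^+$ contains the right half, so $(I,I^+)$ is the required link.

{\bf Case 2.} The hulls are nested. Let $C_0$ be the interval with the smallest hull. At least $\kappa+1$ of the others lie on the same side of $C_0$. Definition~\ref{def:links} is symmetric under reflection, so we may assume that they lie on the right, in the order $C_1,\dots,C_{\kappa+1}$. Let $\ell_j$ be the level of the hull of $C_j$. That hull contains $C_0$ and $C_j$, and thus $C_{j-1}$. So $\ell_0<\ell_1<\dots<\ell_{\kappa+1}$.

The numbers $g_j:=\ell_j-\ell_0$, $j\ge1$, lie in $[1,N]$, and $2^\kappa>N$. So $g_{j+1}\le2g_j$ for some $j\in[\kappa]$. Choose a power of two $\Delta\in(g_j/2,g_j]$ and a multiple $a$ of $\Delta$ in $[\ell_0,\ell_j)$. Let $I\supseteq C_0$ be the dyadic interval of level $a$. Since $a<\ell_j$, the interval $C_j$ has a point to the right of $I$, so all of $C_{j+1}$ lies to the right of $I$. Since $a+4\Delta>\ell_0+2g_j\ge\ell_{j+1}$, we have $C_{j+1}\subseteq\wh I$. Therefore $C_{j+1}\subseteq I^+$ and $C_0\to C_{j+1}$.
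\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fast}]
Cut $[p^*]$ greedily into intervals of weight in $[K,K+101)$, and discard the remainder. Since $L-102=4\kappa T(K+101)$, we obtain at least $4\kappa T$ intervals. As in the proof of Mirsky's theorem, label each one with the number of intervals on the longest $\to$-path that ends at it. If all labels were at most $T$, then some $4\kappa\ge2\kappa+2$ intervals would share a label. No two of those are related by $\to$, which contradicts Lemma~\ref{lem:cover}.

So there is a path $C_0\to\dots\to C_T$. Let $(I_t,J_t)$ be a link with $C_{t-1}\subseteq I_t$ and $C_t\subseteq J_t$. Put $B_0:=I_1$ and $B_t:=J_t\cap I_{t+1}$ for $0<t<T$. Each $B_t$ contains $C_t$, so its weight is at least $K$. Keeping one term in each application of $\Phi_G$ gives $\sigma_T\succeq ZZ^\top$, where
\begin{align*}
Z:=(\Pi_{J_T}G\Pi_{I_T})\cdots(\Pi_{J_1}G\Pi_{I_1})X=\Pi_{J_T}X\,A_{B_{T-1}}\cdots A_{B_0}.
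\end{align*}
Let $w:=A_{B_{T-1}}\cdots A_{B_0}v^*$. Then
\begin{align*}
\|Zv^*\|\ge\sqrt K\,\langle w,v^*\rangle-\|Pw\|\ge\langle w,v^*\rangle\ge(2K/3)^T,
\end{align*}
where the first step uses $\mu(J_T)\ge K$ and $\|XP\|\le1$, and the others use Property 3 of Claim~\ref{cla:basic}. Since $(2K/3)^2=4\Lambda$, we conclude that $\Lambda^{-T}\|\sigma_T\|_F\ge4^T$.
\end{proof}

\section{Analysis of the Lower Bound}\label{app:lower}
Section~\ref{app:info} proves two information inequalities. Section~\ref{app:hard} defines and analyzes the hard stream. Section~\ref{app:lowerproof} proves Theorem~\ref{thm:lower}.

\subsection{Information Tools}\label{app:info}
Mutual information $\MI$ and relative entropy $\KL$ are measured in nats. We use the chain rule, data processing, and the Donsker--Varadhan inequality
\begin{align}\label{eq:dv}
\E_\pi[f]\le\KL(\pi\,\|\,\nu)+\ln\E_\nu[e^f].
\end{align}
The next lemma compares a sphere with a random subsphere, as does the sampling theorem of Klartag and Regev \cite{kr11}. Our proof is direct and does not use their result.

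\begin{lemma}[Doubling]\label{lem:double}
Let $H$ be a uniformly random $3r$-dimensional subspace of $\R^{4r}$, and let $z$ be a uniformly random unit vector of $H$. Let $M$ be any random variable with at most $2^s$ values, where $1\le s\le r^2$. Then
\begin{align*}
\MI(M;z)\le2\,\MI(M;z\mid H)+3\sqrt s .
\end{align*}
\end{lemma}
\begin{proof}
Let $q:=\lceil\sqrt s\rceil\le r$. Let $\gamma$ be the law of $q$ independent uniform unit vectors of $\R^{4r}$. Let $\nu$ be the law of $q$ independent uniform unit vectors of one uniformly random $H$.

We first bound $\rho:=d\nu/d\gamma$. Condition on $z_1,\dots,z_i$, where $1\le i<q$, and let $V$ be their span. Under $\nu$, the subspace $H$ is now uniform among those containing $V$. So under both laws $z_{i+1}=\sqrt{1-\beta_i}\,e+\sqrt{\beta_i}\,e'$, where $e$ and $e'$ are uniform unit vectors of $V$ and $V^\perp$, and $e,e',\beta_i$ are independent. The law of $\beta_i$ is $\mathrm{Beta}(\frac{4r-i}2,\frac i2)$ under $\gamma$ and $\mathrm{Beta}(\frac{3r-i}2,\frac i2)$ under $\nu$. Hence $\rho=\prod_ic_i\beta_i^{-r/2}$, and the normalizing constants satisfy $c_i\le1$ because $\beta_i\le1$. The $\beta_i$ are independent, so the formula for Beta moments gives
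\begin{align}\label{eq:chi}
\E_\nu[\rho]=\E_\gamma[\rho^2]\le\prod_{i=1}^{q-1}\E_\gamma[\beta_i^{-r}]=\prod_{i=1}^{q-1}\prod_{j=1}^r\frac{4r-2j}{4r-i-2j}\le\prod_{i=1}^{q-1}\Big(1+\frac ir\Big)^r\le e^{q^2/2}.
\end{align}

Now, given $(M,H)$, draw $z_1,\dots,z_q$ independently from the conditional law of $z$. Let $\pi$ be the law of $(M,z_1,\dots,z_q)$, and let $\pi_M$ be the law of $M$. Compare $(M,H,z_1,\dots,z_q)$ with the experiment in which $M$ and $H$ are independent and the $z_i$ are independent uniform unit vectors of $H$. The relative entropy between them is $\MI(M;H)+q\,\MI(M;z\mid H)$. Forgetting $H$ gives
\begin{align}\label{eq:dp}
\KL(\pi\,\|\,\pi_M\otimes\nu)\le s+q\,\MI(M;z\mid H).
\end{align}
Finally,
\begin{align*}
q\,\MI(M;z)&\le\KL(\pi\,\|\,\pi_M\otimes\gamma)\\
&=\KL(\pi\,\|\,\pi_M\otimes\nu)+\E_\pi[\ln\rho]\\
&\le2\,\KL(\pi\,\|\,\pi_M\otimes\nu)+q^2/2,
\end{align*}
where the first step holds because $\gamma$ is a product measure and each $(M,z_i)$ is distributed as $(M,z)$, and the third uses Eq.~\eqref{eq:dv} and Eq.~\eqref{eq:chi}. Insert Eq.~\eqref{eq:dp}, divide by $q$, and use $2s/q+q/2\le3\sqrt s$.
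\end{proof}

\begin{lemma}[Correlation needs information]\label{lem:corr}
Suppose that, given $Z$, the vector $w$ is a uniform unit vector of a $D$-dimensional subspace determined by $Z$. If $u$ is a function of $(M,Z)$ and $\|u\|\le1$, then $\E[\langle u,w\rangle^2]\le(4\,\MI(M;w\mid Z)+2)/D$.
\end{lemma}
\begin{proof}
Consider the reference law in which $M$ and $w$ are independent given $Z$. Under it, the even moments of $\sqrt D\langle u,w\rangle$ are at most those of a standard Gaussian, so $\E[\exp(D\langle u,w\rangle^2/4)]\le\sqrt2$. Now apply Eq.~\eqref{eq:dv}.
\end{proof}

\subsection{The Hard Stream}\label{app:hard}
Let $T:=\lfloor h/8\rfloor$ and $r:=\lfloor m/(20T^2)\rfloor$. (This $T$ is unrelated to Definition~\ref{def:param}.) By taking $C$ large, we may assume that $h$ exceeds any fixed constant. Since $m=2^{h/2}\sqrt s$, we then have $r\ge m/h^2\ge2^{h/2}/h^2$ and $s\le r^2$.

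\begin{definition}\label{def:hard}
Let $z$ be a uniform unit vector of $\R^m$, and let $H_1$ be a uniform $3r$-dimensional subspace containing $z$. For $j=1,\dots,T-1$, using fresh randomness each time,
\begin{itemize}
\item let $S_j$ be a uniform $4r$-dimensional subspace of $\R^m$ containing $H_j$;
\item let $H_{j+1}$ be a uniform $3r$-dimensional subspace of $S_j$ containing $z$.
\end{itemize}
The stream lists an orthonormal basis of each of $H_1,\dots,H_T$ in turn. The basis is a fixed measurable function of the subspace.
\end{definition}

The stream has $3rT<m$ rows. Let $P_j$ be the orthogonal projection onto $W_j:=H_j\cap z^\perp$, and let $\Xi:=\sum_jP_j$. The covariance matrix is $Tzz^\top+\Xi$, and $\Xi z=0$.

\begin{lemma}\label{lem:noise}
With probability at least $0.99$, we have $\|\Xi\|\le750$.
\end{lemma}
\begin{proof}
For a random variable $\beta\ge0$, write $|\beta|_r:=\E[\beta^r]^{1/r}$. If $\beta$ is the squared length of the projection of a unit vector of $\R^D$ onto a uniform $a$-dimensional subspace, then
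\begin{align}\label{eq:beta}
|\beta|_r=\Big(\prod_{j=0}^{r-1}\frac{a+2j}{D+2j}\Big)^{1/r}\le\frac{a+2r}{D+2r}.
\end{align}
Fix $i$, condition on the construction up to $H_i$, and fix a unit vector $x\in W_i$. For $j\ge i$ put $\xi_j:=\|P_jx\|^2$. The space $E_j:=S_j\cap H_j^\perp$ is a uniform $r$-dimensional subspace of $H_j^\perp$. The space $W_{j+1}$ is a uniform $(3r-1)$-dimensional subspace of $W_j\oplus E_j$, which has dimension $4r-1$. By Eq.~\eqref{eq:beta} and Minkowski's inequality,
\begin{align*}
|\xi_{j+1}|_r\le\frac56\,\big|\xi_j+\|\mathrm{proj}_{E_j}x\|^2\big|_r\le\frac56\Big(|\xi_j|_r+\frac{4r}m\Big).
\end{align*}
Hence $|\xi_j|_r\le\theta_{j-i}$, where $\theta_t:=(5/6)^t+1/T^2$; here we used $20r/m\le1/T^2$. Markov's inequality gives $\Pr[\xi_j>250\,\theta_{j-i}]\le250^{-r}$.

Take a union bound over a $1/2$-net of the unit sphere of $W_i$, of size at most $125^r$, and over all $i\le j$. With probability at least $1-T^22^{-r}\ge0.99$, we get $\|P_jP_i\|^2\le1000\,\theta_{|j-i|}$ for all $i,j$. The norm of $\Xi$ equals that of the block matrix $(P_iP_j)_{i,j}$. Therefore
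\begin{align*}
\|\Xi\|\le\max_i\sum_j\|P_iP_j\|\le32\Big(\sum_{t\in\mathbb Z}(5/6)^{|t|/2}+1\Big)\le750 .
\end{align*}
\end{proof}

Fix the random bits of the algorithm. Let $M_j$ be its memory after it has read the basis of $H_j$, and let $t_j:=\MI(M_j;z\mid H_j)$.

\begin{lemma}\label{lem:infogrowth}
We have $t_T\le3\cdot2^T\sqrt s$.
\end{lemma}
\begin{proof}
Since $M_1$ is a function of $H_1$, we have $t_1=0$. The law of $z$ and the subspaces is invariant under rotations. So $(z,H_j,S_j)$ and $(z,H_{j+1},S_j)$ are both uniformly distributed among nested triples of these dimensions. We have
\begin{align*}
t_{j+1}&\le\MI(M_j;z\mid H_{j+1})\\
&\le\MI(M_j;z\mid H_{j+1},S_j)\\
&\le\MI(M_j;z,H_{j+1}\mid S_j)\\
&=\MI(M_j;z\mid S_j)\\
&\le2\,\MI(M_j;z\mid H_j,S_j)+3\sqrt s\\
&=2t_j+3\sqrt s .
\end{align*}
The first step holds because $M_{j+1}$ is a function of $(M_j,H_{j+1})$. The second holds because $z$ and $S_j$ are independent given $H_{j+1}$. The third is the chain rule. The fourth holds because $H_{j+1}$ and $M_j$ are independent given $(z,S_j)$. The fifth is Lemma~\ref{lem:double}, applied conditionally on $S_j$. The last holds because $S_j$ is independent of $(M_j,z)$ given $H_j$. Solving the recurrence gives the claim.
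\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lowerproof}

\begin{proof}
By Lemma~\ref{lem:infogrowth}, for every choice of the algorithm's random bits and for large $h$,
\begin{align}\label{eq:delta}
\frac{4t_T+2}{3r-1}\le\frac{7\cdot2^T\sqrt s}r\le7h^22^{-3h/8}\le\frac{2^{-h/4}}{100}.
\end{align}

{\bf Proof of Part 1.} By Lemma~\ref{lem:corr} with $Z=H_T$, Eq.~\eqref{eq:delta} and Markov's inequality, we have $\langle u,z\rangle^2\le2^{-h/4}=(s/m^2)^{1/4}$ with probability at least $0.99$. With probability at least $0.98$, this holds together with $\|\Xi\|\le750$. By averaging, there is a fixed stream with $\|\Xi\|\le750$ on which it holds with probability at least $0.98$. That stream has $v^*=\pm z$ and ratio at least $T/750\ge h/10^4$.

{\bf Proof of Part 2.} Given $(z,H_T)$, choose $y$ uniformly among the unit vectors of $H_T$ with $\langle y,z\rangle=\sqrt{1-1/T}$. Append the row $\sqrt{2000R}\,y$ to the stream. Write
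\begin{align*}
z=\sqrt{1-1/T}\;y+w/\sqrt T .
\end{align*}
By symmetry, given $(H_T,y)$, the vector $w$ is a uniform unit vector of $H_T\cap y^\perp$. Also
\begin{align*}
\MI(M_T;w\mid H_T,y)\le\MI(M_T;z,y\mid H_T)=t_T .
\end{align*}
Let $Q$ be the projection onto $y^\perp$, and let $\wh u:=Qu/\|Qu\|$, with $\wh u:=0$ if $Qu=0$. This is a function of $(M_T,y)$. By Lemma~\ref{lem:corr} and Eq.~\eqref{eq:delta}, $\langle\wh u,w\rangle^2<3/4$ with probability at least $0.99$. As in Part 1, we fix a stream with $\|\Xi\|\le750$ on which this holds with probability at least $0.98$.

For this stream $\Sigma=Tzz^\top+\Xi+2000R\,yy^\top$. Since $T\le1250R$, we have $2000R\le\lambda_1\le6000R$. Also $1\le\lambda_2\le\|Q\Sigma Q\|\le751$. So the ratio lies in $[R,6000R]$. The eigenvalue equation gives
\begin{align*}
\lambda_1Qv^*-Q\Sigma Q\,Qv^*=\langle y,v^*\rangle\,Q\Sigma y=\langle y,v^*\rangle\big(\sqrt{T-1}\,w+Q\Xi y\big).
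\end{align*}
Here $\|\Xi y\|\le750/\sqrt T$ because $\Xi z=0$, and $\lambda_1\ge T$. It follows that
\begin{align*}
Qv^*=\langle y,v^*\rangle\frac{\sqrt T}{\lambda_1}(w+e)\qquad\text{with}\qquad\|e\|=O(1/T).
\end{align*}
In particular $\|Qv^*\|^2=O(1/T)$, and we may choose the sign of $v^*$ so that $\langle y,v^*\rangle=1-O(1/T)$. For large $T$, this gives $\|(\lambda_1/\sqrt T)Qv^*-w\|\le1/4$.

Suppose that $1-\langle u,v^*\rangle^2\le T/(32\lambda_1^2)$. Then $\|{\pm u}-v^*\|\le\sqrt T/(4\lambda_1)$ for one of the signs. So a multiple of $Qu$ is within distance $1/2$ of $w$, which means $\langle\wh u,w\rangle^2\ge3/4$. Hence, with probability at least $0.98$, the error exceeds $T/(32\lambda_1^2)\ge ch/R^2$.

{\bf Integer entries.} Round all entries to multiples of $(mR)^{-10}$, taking $R=1$ in Part 1, and rescale. The rounding can be viewed as part of the algorithm, so the information bounds are unchanged. Before rescaling, it moves $\Sigma$ by $O((mR)^{-8})$ in operator norm. Since $\lambda_1-\lambda_2\ge1$, the quantities $\lambda_1$, $\lambda_2$ and $v^*$ move by $O((mR)^{-8})$ as well. This affects only the constants.
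\end{proof}

\section{Analysis of Oja's Algorithm With Early Stopping}\label{app:oja}
The growth estimate below is a short form of the analysis in \cite{px24,dswz23}. The gain in accuracy comes from stopping early.

\begin{proof}[Proof of Theorem~\ref{thm:oja}]
Draw $w_0$ uniformly from $\{1,\dots,m^2\}^m$. On row $i$, fire with $(u,\tau)=(\phi_i,i-1)$ if $\eta\|\phi_i\|^2\ge1$. Otherwise set $c_i:=\langle\phi_i,w_{i-1}\rangle$ and $w_i:=w_{i-1}+\eta c_i\phi_i$, and fire with $(u,\tau)=(w_i,i)$ if $\|w_i\|\ge10\|w_0\|$. After firing, output the direction of $A_{[n]\setminus[\tau]}u$.

For any starting vector, expanding the squares and using Property 1 of Claim~\ref{cla:basic} gives
\begin{align}\label{eq:oja}
\|w_i\|^2\ge\|w_0\|^2+2\eta\sum_{j\le i}c_j^2,\qquad\|Pw_i\|\le\|Pw_0\|+\sqrt{\eta\lambda_2/2}\,\|w_i\| .
\end{align}
Together with Property 2, this shows that $\sin(u,v^*)\le0.2$ whenever the algorithm fires.

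To bound the firing time, consider the recursion started at $w_0=v^*$. Put $\alpha_j:=\langle\phi_j,v^*\rangle$. By Eq.~\eqref{eq:oja}, $\langle w_j,v^*\rangle^2\ge\|w_j\|^2/2$. We have
\begin{align*}
\alpha_j\langle w_{j-1},v^*\rangle=c_j-\eta\sum_{l<j}\langle P\phi_j,P\phi_l\rangle c_l .
\end{align*}
By Fact~\ref{fac:tri} and $\eta\lambda_2\lceil\log n\rceil\le1$, it follows that $\sum_{j\le i}\alpha_j^2\|w_{j-1}\|^2\le8\sum_{j\le i}c_j^2$. Hence $\|w_i\|^2\ge1+\frac\eta4\sum_{j\le i}\alpha_j^2\|w_{j-1}\|^2$ for every $i$. By induction,
\begin{align*}
\|w_i\|^2\ge\prod_{j\le i}(1+\eta\alpha_j^2/4)\ge\exp(\eta\mu([i])/5),
\end{align*}
where the last step holds if $\eta\|\phi_j\|^2<1$ for all $j\le i$.

Let $i$ be the first index with $\mu([i])\ge\mu_0:=(10/\eta)\ln(20m^3)$; it exists when $C$ is large. If some $j\le i$ has $\eta\|\phi_j\|^2\ge1$, then the algorithm fires with $\tau<i$. Otherwise the product of the first $i$ update matrices has norm at least $20m^3$, and Lemma~\ref{lem:start} shows that $\tau\le i$ with probability at least $1-m^{-2}$. In both cases $\mu([\tau])\le\mu_0+1/\eta=O((\log m)/\eta)$, which is at most $\lambda_1/10$ for large $C$. Property 4 of Claim~\ref{cla:basic} completes the proof.
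\end{proof}

\end{document}
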